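# Rational Occupation Measures Are Not Enough: Exact Inference Is Undecidable Beyond Finite Expected Runtime

Claude

*Autonomous unpublished manuscript*

**Abstract.** The occupation measure of a probabilistic loop counts the expected visits to each state and determines the loop's posterior. Haase et al. infer posteriors exactly by searching for this measure among rational generating functions. Yang et al. have shown that such a search can be made to succeed whenever the measure is rational and the expected runtime is finite. We prove that the runtime condition cannot be removed, for this method or any other.

We construct a fixed loop over natural-number counters and a computable family of priors, all with rational occupation measures, for which it is undecidable whether an output event has posterior probability zero. The loop has finite expected runtime from each single state. Under each of the priors, its runtime has finite moments of every order below one. Without any termination assumption, rationality does not even allow us to distinguish termination probability 0 from 1. With finite expected runtime, the posterior is computable, but we show that the rational occupation measure and the exact expected runtime are not.

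## 1 Introduction

A probabilistic loop turns a prior over program states into a posterior. *Exact inference* asks for a closed form of that posterior. The task is undecidable in general, so automatic methods restrict attention to loops whose behavior has a closed form of a specific kind. This paper asks whether the existence of such a closed form is enough.

**Occupation Invariants.** The *occupation measure* $\mathrm{OM}$ of a loop on a prior $g$ assigns to each state its expected number of visits at the loop head [19]. It is the least nonnegative solution of

$$I \;=\; g + IP, \tag{$\dagger$}$$

where $P$ is the transition matrix of one guarded iteration. Its restriction to the states violating the guard is the posterior.

Haase et al. [7] encode measures as generating functions and solve $(\dagger)$ with rational templates. If $\mathrm{OM}$ is rational, their enumeration eventually reaches it. The difficulty is to know when to stop. Equation $(\dagger)$ may have many rational solutions, and they test the nonnegativity of a candidate only heuristically.

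**Our Question.** The best possible outcome for this approach would be a positive answer to the following.

> **Problem statement:** Given a loop and a rational prior, with the promise that the occupation measure is rational, can the posterior be computed?

Yang et al. [20] obtain a positive answer for loops that are *positively almost surely terminating* (PAST), that is, have finite expected runtime on the prior. This leaves out some of the simplest loops with rational occupation measures. For instance, the symmetric random walk is *almost surely terminating* (AST) but not PAST.

We show that the answer is negative as soon as the first moment of the runtime is allowed to diverge. Table 1 gives the resulting picture.

| Promise besides rationality | Exact posterior | Posterior to any given precision | Exact occupation measure |
|---|---|---|---|
| PAST | computable [20] | computable | **not computable** (Thm. 3) |
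| AST | **not computable** (Thm. 1) | computable by unrolling | not computable |
| none | not computable | **not computable** (Thm. 2) | not computable |

*Table 1. Inference for counter loops whose prior and occupation measure are rational.*

**Why the Usual Reductions Fail.** A loop that simulates a Turing machine has no reason to keep the promise. Moreover, promises of this kind often do give decidability. Suppose, for example, that the initial and the reachable states form Presburger sets. Then reachability is decided by searching in parallel for a path and for an inductive invariant, as in [14]. We need a loop that performs an undecidable search while the expected number of visits to *every* intermediate state has a closed form.

**The Idea.** Let $q(n)\in\mathbb N$ measure how badly a tuple $n$ violates a system of equations. Draw $n$ at random and repeat two steps:

1. Check the equations, and accept if they hold.
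2. Stop with probability $1/q(n)$.

If $q(n)\ge1$, the check runs $q(n)$ times in expectation. The same formula predicts no check at all when $q(n)=0$, which is the only case in which a check succeeds. The closed form therefore overlooks the solutions. By a theorem of Matiyasevich we may assume that there is at most one solution, and correcting the formula for one tuple preserves rationality.

Most of the work lies in giving the intermediate states a closed form. We make all evaluations reversible and also run them from configurations that a real evaluation never reaches. The weights of these extra runs are conserved quantities of the computation.

**Contributions.**

1. We develop a way to program with rational occupation measures. It includes coins whose bias vanishes exactly where a nonlinear equation holds (Lemma 6).
2. We prove that exact inference is undecidable for AST loops with rational occupation measures. This holds even if all runtime moments of order below one are finite (Theorem 1).
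3. We deduce that no sound effective proof system is complete for these loops (Corollary 1).
4. We prove the two remaining bold entries of Table 1 (Theorems 2 and 3).

**Outline.** Section 2 fixes notation. Sections 3 and 4 develop the programming tools. Section 5 proves the main theorem, and Section 6 varies the termination assumption. Section 7 discusses related work, and Section 8 concludes.

## 2 Preliminaries

For $s\in\mathbb N^d$ we write $\langle s\rangle=1+s_1+\dots+s_d$. The bracket $[\phi]$ is $1$ if $\phi$ holds and $0$ otherwise.

### 2.1 Counter Loops

A *counter loop* has the form $\mathtt{while}\,(pc<M)\,\{C\}$ and finitely many variables over $\mathbb N$. Its loop-free body is built from unit increments and decrements, comparisons of a variable with a constant, and fair probabilistic choice. These loops belong to the closed ReDiP fragment for which [7] synthesizes invariants.

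The *runtime* $T$ is the number of iterations. The value $\mathrm{OM}(s)$ is the expected number of times the guard is evaluated in state $s$. For a probability distribution as prior, $\mathrm{OM}$ has total mass $1+\mathbb E[T]$.

We call $f\colon\mathbb N^d\to\mathbb Q$ *rational* if $\sum_s f(s)\mathbf X^s$ is a quotient of two polynomials over $\mathbb Q$. In particular, a rational measure has no infinite values. To *compute* a rational measure means to output such a quotient.

### 2.2 Explicit Functions

A set or partial map is *Presburger* if it is first-order definable in $(\mathbb N,+)$. We use three standard facts.

- Presburger arithmetic eliminates quantifiers in favor of linear inequalities and congruences.
- A Presburger map is affine, with rational coefficients, on each piece of a finite Presburger partition of its domain.
- A Presburger set is a finite disjoint union of sets $\{u+\sum_i t_iv_i : t_i\in\mathbb N\}$ with $u,v_i\in\mathbb N^d$ and the $v_i$ linearly independent [4, 6, 9].

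**Definition 1.** A function $f\colon\mathbb N^d\to\mathbb Q$ is *explicit* if it is a finite sum of terms
$$[s\in S]\cdot p(s)\cdot\lambda_1^{s_1}\cdots\lambda_d^{s_d},$$
where $S$ is Presburger, $p$ is a real polynomial, and all $\lambda_i>0$.

**Lemma 1.** *Explicit functions are rational. They are closed under sums, differences, products, and composition with partial Presburger maps, taking the value $0$ where the map is undefined.*

*Proof.* Closure under the ring operations is immediate. Closure under composition follows by substituting each affine piece.

For rationality, split each $S$ as above. On one piece, the generating function has the form $\mathbf X^u\sum_t p'(t)\prod_i(\mu_i\mathbf X^{v_i})^{t_i}$ with $p'$ a polynomial. This is a rational function over $\mathbb R$. So the generating function $F$ of $f$ satisfies $DF=N$ for real polynomials with $D(0)=1$. These conditions are linear equations over $\mathbb Q$ in the coefficients of $D$ and $N$, and hence have a solution over $\mathbb Q$. ∎

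### 2.3 Equations with at Most One Solution

We use the following result of Matiyasevich [15].

> There is an integer polynomial $A$ such that, for every $a\in\mathbb N$, the equation $A(a,x_1,\dots,x_\nu)=y+4^y$ has at most one solution in natural numbers, and no computable function of $a$ bounds these solutions.

Let $K$ be the set of those $a$ for which a solution exists. It is recursively enumerable. It is undecidable, because otherwise a search would compute a bound.

We now bring the equation into a normal form.

1. Move negative terms to the other side, and name each product and the power by a new unknown.
2. Replace $u=u'u''$ by $w_1=(u'+u'')^2$, $w_2=u'^2$, $w_3=u''^2$ and $w_1=2u+w_2+w_3$.
3. Replace $u=4^y$ by $w=2^{2y}-1$ and $u=w+1$.
4. Replace each linear equation $\ell=\ell'$ by $w=\ell^2$ and $w=\ell'^2$.

Each $w$ and $w_i$ is fresh, and every new unknown is determined by the old ones. We obtain a system in $n=(n_0,n_1,\dots,n_e)$, where $n_0$ holds $a$:
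$$E_r(b_r(n))=c_r(n)\qquad(1\le r\le m).$$
Here $b_r$ and $c_r$ are affine with coefficients in $\mathbb N$, and $E_r(x)$ is either $x^2$ or $2^x-1$. Put
$$q_r(n)=\bigl(E_r(b_r(n))-c_r(n)\bigr)^2,\qquad q(n)=\sum_{r=1}^m q_r(n).$$
These functions are explicit and take values in $\mathbb N$. Furthermore:

$$q\text{ has exactly one zero with }n_0=a\text{ if }a\in K,\text{ and none otherwise.}\tag{1}$$

## 3 Programming with Explicit Occupation Measures

We work in a more convenient language that compiles to counter loops and preserves explicitness.

### 3.1 Flowcharts

A *flowchart* has registers over $\mathbb N$ and finitely many locations, one of which is final. Every other location carries one of three instructions:

- a fair toss with two successors;
- a Presburger test with two successors;
- an update of the registers by an **injective** partial Presburger map.

To *stop* is to move to the final location. An update applied outside its domain stops the flowchart. We regard the location as one more coordinate of the state. The occupation measure again counts expected visits, and we allow initial measures of infinite mass.

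**Lemma 2 (Compilation).** *Every flowchart is simulated by a counter loop with additional scratch variables, which are zero in the states that represent flowchart states. Moreover:*

1. *A flowchart step from $s$ takes $O(\langle s\rangle)$ iterations.*
2. *From any state, the loop terminates or reaches a flowchart state after finitely many deterministic iterations.*
3. *If the flowchart has an explicit occupation measure on $g$, then so does the loop.*

*Proof.* Give each location its own routine, with its own values of $pc$. A routine stops the loop if it is entered with nonzero scratch variables. A toss takes one iteration.

Tests and domains of affine pieces are Boolean combinations of conditions $\ell(s)\le\ell'(s)$ and $\ell(s)\equiv0\pmod p$. On each piece, an update $u$ has coordinates $(\ell(s)-\ell'(s))/p$. Here $\ell,\ell'$ are affine with coefficients in $\mathbb N$.

All of these are evaluated in the usual way by an acyclic arrangement of constant operations and *simple loops*. A simple loop adds a fixed vector as long as certain counters, which the vector decreases, stay above given constants. To read a register, we move it to scratch variables and then move it back. To apply $u$, we write $u(s)$ into scratch variables, count the registers down to zero, and move $u(s)$ into place. All scratch variables are cleared at the end. This gives (1). Simple loops terminate from every state, which gives (2).

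For (3), consider the relation "the routine started in $s$ passes through $t$". It is Presburger, since each simple loop contributes one quantified iteration count. At every moment, either $s$ or $u(s)$ can be read off from $t$. As $u$ is injective, $s=\pi(t)$ for a partial Presburger map $\pi$.

A terminating deterministic routine passes through $t$ at most once. So if $G$ is the flowchart's occupation measure, then $t$ is visited $G(\pi(t))$ times in expectation. Apply Lemma 1. ∎

### 3.2 Coins

**Definition 2.** A *coin* for $p\colon\mathbb N^d\to[0,1]$ is a flowchart with argument registers $s$, local registers, an entry location, and two return locations, *success* and *failure*. It must satisfy:

- **(C1)** It never changes $s$. From each state, it returns or stops within a number of steps bounded in terms of that state.
- **(C2)** Entered with zero locals, it returns with zero locals and succeeds with probability $p(s)$. It takes polynomially many steps in $\langle s\rangle$, and its register values stay in $O(\langle s\rangle)$.
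- **(C3)** Its occupation measure is explicit for the initial measure that gives mass $1$ to every entry state with zero locals.

By (C3) at the success location, $p$ is explicit.

**Lemma 3 (Using Coins).** *Consider a flowchart that may also branch on coins. Suppose its occupation measure is explicit at a set of locations that carries the initial measure and meets every cycle of the control graph. Replace each call by a fresh copy of the coin. Then the resulting flowchart has an explicit occupation measure.*

*Proof.* If the visits to a location are explicit, then so is the mass leaving along each edge. It is obtained by multiplying with $\frac12$, a Presburger indicator, $p$ or $1-p$, or by composing with $u^{-1}$. This handles the remaining locations in topological order.

A state inside a call determines the caller's state. Its number of visits is the number of calls from that state times the function in (C3). ∎

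Call $f\ge0$ *flippable* if $f\cdot2^{-h}$ has a coin for some Presburger function $h\colon\mathbb N^d\to\mathbb N$. Call it flippable *on* a Presburger set $S$ if $[s\in S]\cdot f(s)$ is flippable.

**Lemma 4.** *The functions $0$, $1$, $k$, $2^k$ and $2^k-1$ of $k\in\mathbb N$ are flippable. Flippable functions are closed under sums, products, Presburger case distinctions, and composition with total Presburger maps. The exponent $h$ may be replaced by any Presburger $h'\ge h$, in particular by $C\langle s\rangle$ for every large integer $C$.*

*Proof.* The constants $0$ and $1$ have trivial coins, and $2^k\cdot2^{-k}=1$.

Perform $k$ fair tosses, counting them in a local $t$. Record in the location whether zero, one, or more of them have succeeded. For $t\le k$, the three cases are visited $2^{-t}$, $t2^{-t}$ and $1-(t+1)2^{-t}$ times. Resetting $t$ when $t=k$ is injective. This gives coins for $2^{-k}$, $k2^{-k}$ and $1-2^{-k}$.

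To compose with $u$, write $u(s)$ into locals that are zero, call the coin, and erase the locals. Both updates are injective on their domains. For a case distinction, test first. For a product, require two coins to succeed. Multiplying by the coin for $2^{-(h'-h)}$ enlarges the exponent. For a sum, pass to a common exponent and choose between the two coins by a fair toss.

In each case (C1) and (C2) are immediate, and (C3) follows from Lemma 3. ∎

## 4 Reversible Evaluation

Lemma 4 does not provide subtraction, so it does not make $q$ flippable. Evaluating $E(b)$ directly does not help either, since the visited states would lie on a parabola or an exponential curve. We therefore run the evaluation from all configurations in a box.

### 4.1 Tracks

Fix $E$ and $b,c\in\mathbb N$. The *track* is the set $B=\{0,\dots,b\}\times\{0,\dots,c\}$. For $(x,z)\in B$ define $z'$ and $v$ as follows.

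| $E(x)$ | $z'$ | $v(x,z)$ |
|---|---|---|
| $x^2$ | $z+2x+1$ | $z+b^2-x^2$ |
| $2^x-1$ | $2z+1$ | $(z+1)2^{b-x}-1$ |

The *successor* of $(x,z)$ is $(x+1,z')$, provided this pair lies in $B$. The successor map is injective and increases $x$. It therefore partitions $B$ into finite paths, which we call *wires*.

The number $v$ is the value that $z$ would have at $x=b$ if the bound $c$ were ignored. It is constant along each wire. The pair $(0,0)$ is first on its wire, and $v(0,0)=E(b)$.

**Lemma 5.** *A wire ends in $(b,c)$ if and only if $v=c$ on it. On the last pairs of all other wires, $(v-c)^2-1$ is nonnegative and flippable as a function of $(b,c,x,z)$.*

*Proof.* We have $v(b,c)=c$. Let $(x,z)\ne(b,c)$ be last on its wire. We claim that $|v-c|=1+\delta$ with $\delta\ge0$ flippable.

If $x=b$, then $v=z<c$ and $\delta=c-z-1$. If $x<b$, then $z'>c$ and $\delta=(z'-c-1)+(v-z')$. Depending on $E$,
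$$v-z'=(b-x-1)(b+x+1)\qquad\text{or}\qquad v-z'=(z'+1)(2^{b-x-1}-1).$$
Lemma 4 applies in each case. Finally, $(v-c)^2-1=\delta^2+2\delta$. ∎

**Lemma 6.** *The function $(b,c)\mapsto(E(b)-c)^2$ is flippable. Hence so are all $q_r$ and $q$.*

*Proof.* We have $x\le b$ and $z\le c$ on $B$. So by Lemmas 4 and 5 there are a constant $C$ and a coin that, on the last pair of any wire, succeeds with probability $(v-c)^2\,2^{-C(1+b+c)}$.

Set the locals $(x,z)$ to $(b,c)$ and scan $B$ in decreasing lexicographic order. Whenever the current pair is first on its wire, do the following.

1. Follow successors to the end of the wire.
2. Flip the coin and record the outcome in the location.
3. Follow predecessors back to the start of the wire.
4. If $(x,z)=(0,0)$, return the outcome. Otherwise forget it and resume the scan.

All updates are injective partial Presburger maps. Since $v(0,0)=E(b)$, the success probability is $(E(b)-c)^2\,2^{-C(1+b+c)}$, and (C2) holds.

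Each pair of $B$ is scanned once, traversed once forwards, and traversed once backwards. During the backward traversal, the recorded outcome is success with probability $(v(x,z)-c)^2\,2^{-C(1+b+c)}$, because $v$ is constant on wires. These visit counts are explicit, so Lemma 3 gives (C3).

For (C1), a run that starts in the middle of the procedure finishes its current wire and then the scan. If $(x,z)\notin B$, its next move stops it. ∎

### 4.2 The Checker

For a tuple $n$, join the tracks of the $m$ equations into one finite set of *configurations*:
$$\Sigma(n)=\{(r,x,z): 1\le r\le m,\ x\le b_r(n),\ z\le c_r(n)\}.$$
Keep the successors within each track. For $r<m$, make $(r+1,0,0)$ the successor of $(r,b_r,c_r)$. The successor map is still injective and acyclic, so it partitions $\Sigma(n)$ into wires. Put
$$\sigma_{\rm in}=(1,0,0),\qquad\sigma_{\rm out}=(m,b_m,c_m).$$

The wire starting in $\sigma_{\rm in}$ is *genuine*, and the wire ending in $\sigma_{\rm out}$ is *accepting*. By Lemma 5, the two coincide exactly when $q(n)=0$. All other wires are *ordinary*. A last configuration other than $\sigma_{\rm out}$ is *rejecting*.

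The next two functions will be the weights of the wires. For $\sigma=(r,x,z)$, with $v$ taken in track $r$, define
$$\Theta(\sigma)=(v-c_r)^2+\sum_{j>r}q_j,\qquad\Psi(\sigma)=(v-c_r)^2+\bigl(v-E_r(b_r)\bigr)^2+\sum_{j\ne r}q_j .$$

**Lemma 7 (Conserved Weights).** *The functions $\Theta$ and $\Psi$ are explicit in $(n,\sigma)$ and constant along wires. They satisfy*
$$\Theta(\sigma_{\rm in})=\Psi(\sigma_{\rm in})=\Psi(\sigma_{\rm out})=q(n),\qquad\Theta(\sigma_{\rm out})=0 .$$
*On rejecting configurations, $\Psi\ge1$, and $\Theta$, $\Psi$ and $\Psi-1$ are flippable.*

*Proof.* The function $v$ is explicit, and it is constant along a wire within one track.

At $(r,b_r,c_r)$ we have $v=c_r$, so $\Theta=\sum_{j>r}q_j$ and $\Psi=q$. At $(r,0,0)$ we have $v=E_r(b_r)$, so $\Theta=\sum_{j\ge r}q_j$ and $\Psi=q$. This proves constancy across the joins, as well as the displayed values.

On rejecting configurations, $(v-c_r)^2-1$ is flippable by Lemma 5. The term $(v-E_r(b_r))^2$ equals $(z-E_r(x))^2$ on a square track and $4^{b_r-x}(z-E_r(x))^2$ on an exponential track. This term and the $q_j$ are flippable by Lemmas 6 and 4. ∎

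## 5 Undecidability of Exact Inference

**Theorem 1 (Main Theorem).** *There are a counter loop $L$ with a variable $acc$ and priors $g_a$, computable from $a\in\mathbb N$, with the following properties. Each $g_a$ is a product of point masses and geometric distributions with parameter $\frac12$, and:*

1. *The occupation measure of $L$ on $g_a$ is rational.*
2. *$L$ has finite expected runtime from every single state. On $g_a$, its runtime satisfies $\mathbb E[T^\alpha]<\infty$ for all $0<\alpha<1$.*
3. *The posterior probability of $acc=1$ is positive if and only if $a\in K$.*

*Consequently, no algorithm computes the posterior of every AST counter loop whose prior and occupation measure are rational.*

The rest of this section proves the theorem.

### 5.1 The Loop

**Main part.** A *main state* consists of a mode, a tuple $n$, a *level* $k\in\mathbb N$, and a configuration $\sigma\in\Sigma(n)$. The tuple $n$ never changes. There are six modes:

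- In modes $\mathsf{test}$ and $\mathsf{call}$, $\sigma$ moves to its successor if it has one.
- In modes $\mathsf{back}$, $\mathsf{heads}$ and $\mathsf{tails}$, $\sigma$ moves to its predecessor if it has one.
- The mode $\mathsf{split}$ exists only at rejecting configurations.

Table 2 lists all other transitions, with $\eta_k=2^{-k-1}$.

| Mode | Position | Transition |
|---|---|---|
| $\mathsf{test}$ | $\sigma_{\rm out}$ | increment $acc$ and stop |
| $\mathsf{test}$ | rejecting | stop with probability $\eta_k$, else go to $\mathsf{back}$ |
| $\mathsf{back}$ | $\sigma_{\rm in}$ | go to $\mathsf{call}$ |
| $\mathsf{back}$ | first, not $\sigma_{\rm in}$ | go to $\mathsf{test}$ |
| $\mathsf{call}$ | $\sigma_{\rm out}$ | go to $\mathsf{test}$ at $\sigma_{\rm in}$ on level $k+1$ |
| $\mathsf{call}$ | rejecting | stop with probability $\eta_k$, else go to $\mathsf{split}$ |
| $\mathsf{split}$ | rejecting | go to $\mathsf{heads}$ with probability $1/\Psi(\sigma)$, else to $\mathsf{tails}$ |
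| $\mathsf{heads}$, $\mathsf{tails}$ | first, not $\sigma_{\rm in}$ | go to $\mathsf{call}$ |
| $\mathsf{heads}$, $\mathsf{tails}$ | $\sigma_{\rm in}$, $k>0$ | keep the mode, go to $\sigma_{\rm out}$ on level $k-1$ |
| $\mathsf{heads}$ | $\sigma_{\rm in}$, $k=0$ | stop |
| $\mathsf{tails}$ | $\sigma_{\rm in}$, $k=0$ | go to $\mathsf{test}$ |

*Table 2. Transitions at the ends of wires. The level and configuration are unchanged unless stated.*

Apart from the extra chances to stop, the genuine wire on level $0$ executes the two steps from the introduction. The higher levels are needed because $\Psi(\sigma_{\rm out})=q(n)$ may vanish. No split is possible at $\sigma_{\rm out}$, so it is delegated to the next level.

**Implementing the split.** On $\Sigma(n)$ we have $\langle\sigma\rangle=O(\langle n\rangle)$. By Lemmas 4 and 7, we can fix $C$ and put $\varepsilon=2^{-C\langle n\rangle}$ so that $\varepsilon$, $\Theta\varepsilon$, $\Psi\varepsilon$ and $(\Psi-1)\varepsilon$ have coins on rejecting configurations. In particular, $\Theta,\Psi\le1/\varepsilon$ there.

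A split proceeds in *rounds*. In each round, a fair toss selects either the coin for $\varepsilon$ or the coin for $(\Psi-1)\varepsilon$. Success of the first leads to $\mathsf{heads}$, success of the second leads to $\mathsf{tails}$, and failure starts another round. Thus $\mathsf{heads}$ has probability $1/\Psi$, and
$$\text{a split takes }\frac{2}{\Psi\varepsilon}\text{ rounds in expectation.}\tag{2}$$

Before each transition and each round, the flowchart tests that it is in a main state and that all locals of coins are zero. If not, it stops.

**Initial part.** Under $g_a$, the flowchart is at its start location and $n_0=a$. The registers $n_1,\dots,n_e,k,r,x,z$ are independent, each taking the value $j$ with probability $2^{-j-1}$. All other registers are zero.

Let $w(n)=2^{-W\langle n\rangle}$ for a large integer $W\ge2C+3$. An acyclic initial part enters the main states having $n_0=a$ with the following probabilities, and otherwise stops:

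$$\begin{array}{ll}
w(n)&\text{in mode }\mathsf{test}\text{ at }\sigma_{\rm in}\text{ on level }0,\\
w(n)\,\eta_k\,\Theta(\sigma)&\text{in mode }\mathsf{back}\text{ at each rejecting }\sigma\text{ on each level }k,\\
w(n)\,\eta_k\,\Psi(\sigma)&\text{in mode }\mathsf{split}\text{ at each rejecting }\sigma\text{ on each level }k.
\end{array}\tag{3}$$

To implement (3), note that $g_a$ gives $(n,k,\sigma)$ the probability $\eta_k2^{-l}$. Here $l$ is affine in $(n,\sigma)$, and $l=O(\langle n\rangle)$ on $\Sigma(n)$. Select each line of (3) with probability $\frac14$, and test that $(k,\sigma)$ is as that line requires. Then flip a coin for, respectively,
$$2^{-(W\langle n\rangle-l-3)},\qquad\Theta\cdot2^{-(W\langle n\rangle-l-2)},\qquad\Psi\cdot2^{-(W\langle n\rangle-l-2)},$$
and enter on success. For large $W$ these coins exist by Lemmas 4 and 7.

All updates above are injective on their domains. Let $L$ be the counter loop obtained by inserting the coins and applying Lemma 2.

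### 5.2 Its Occupation Measure

Fix $n$ with $n_0=a$. Let $G$ denote the expected number of visits to the main states with this $n$. It is the least nonnegative solution of $(\dagger)$ for the initial measure (3) and the transitions between main states.

Define a candidate $F$, which does not depend on the level, as follows.

| Mode | $\mathsf{test}$, $\mathsf{back}$ | $\mathsf{call}$, $\mathsf{split}$ | $\mathsf{heads}$ | $\mathsf{tails}$ |
|---|---|---|---|---|
| $F/w(n)$ | $\Theta(\sigma)$ | $\Psi(\sigma)$ | $1$ | $\Psi(\sigma)-1$ |

**Lemma 8.** *For every $n$, the function $F$ is a real solution of $(\dagger)$.*

*Proof.* We divide by $w(n)$ and compare each value with the incoming mass. A state that is entered by a move along a wire has no other incoming mass. For it, the equation holds because $\Theta$ and $\Psi$ are constant on wires. The remaining states are listed below, using Lemma 7.

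| State | Incoming mass | Value |
|---|---|---|
| $\mathsf{test}$ at $\sigma_{\rm in}$, $k=0$ | $1$ from (3), and $q-1$ from $\mathsf{tails}$ | $q$ |
| $\mathsf{test}$ at $\sigma_{\rm in}$, $k>0$ | $\Psi(\sigma_{\rm out})$ from $\mathsf{call}$ on level $k-1$ | $q$ |
| $\mathsf{test}$ at another first configuration | $\Theta$ from $\mathsf{back}$ | $\Theta$ |
| $\mathsf{back}$ at $\sigma_{\rm out}$ | none | $0$ |
| $\mathsf{back}$ at a rejecting configuration | $(1-\eta_k)\Theta$ from $\mathsf{test}$, and $\eta_k\Theta$ from (3) | $\Theta$ |
| $\mathsf{call}$ at $\sigma_{\rm in}$ | $\Theta(\sigma_{\rm in})$ from $\mathsf{back}$ | $q$ |
| $\mathsf{call}$ at another first configuration | $1$ from $\mathsf{heads}$, and $\Psi-1$ from $\mathsf{tails}$ | $\Psi$ |
| $\mathsf{split}$ | $(1-\eta_k)\Psi$ from $\mathsf{call}$, and $\eta_k\Psi$ from (3) | $\Psi$ |
| $\mathsf{heads}$; $\mathsf{tails}$ at a rejecting configuration | $\Psi\cdot\frac1\Psi$; $\Psi\cdot(1-\frac1\Psi)$ from $\mathsf{split}$ | $1$; $\Psi-1$ |
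| $\mathsf{heads}$; $\mathsf{tails}$ at $\sigma_{\rm out}$ | $1$; $\Psi(\sigma_{\rm in})-1$ from level $k+1$ | $1$; $q-1$ |

In every row the incoming mass equals the value. ∎

**Lemma 9.** *If $q(n)\ge1$, then $G=F$. If $q(n)=0$, then $G=F$ off the genuine wire. On the genuine wire, $G$ then equals $w(n)$ in mode $\mathsf{test}$ on level $0$, and $0$ otherwise.*

*Proof.* Call a finite set of main states a *block* if it has no transitions to or from other main states, and the run can stop starting from each of its states. The powers of the transition matrix of a block tend to zero. So $(\dagger)$ has exactly one real solution on a block, and $G=F$ there.

Each ordinary wire yields two blocks on each level $k$. One consists of the modes $\mathsf{test}$ and $\mathsf{back}$, and the other of the remaining four modes. In both, the run shuttles between the ends of the wire and stops with probability $\eta_k$ on each lap.

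Suppose $q(n)\ge1$. The genuine wire then ends in a rejecting configuration, and the accepting wire does not start in $\sigma_{\rm in}$. The states on these two wires fall into the following blocks, two for each $k$.

- **(a)** The accepting wire on level $k$ in modes $\mathsf{back}$ and $\mathsf{test}$. Every run in this block reaches $\sigma_{\rm out}$ in mode $\mathsf{test}$ and stops.
- **(b)** The genuine wire on level $k$ in all modes. If $k>0$, the block also contains the accepting wire on level $k-1$ in modes $\mathsf{call}$, $\mathsf{heads}$ and $\mathsf{tails}$.

A lap in (b) traverses the genuine wire in modes $\mathsf{test}$, $\mathsf{back}$ and $\mathsf{call}$, splits, and returns to $\sigma_{\rm in}$. If $k=0$, the run then stops or begins another lap. If $k>0$, it goes backwards and then forwards along the accepting wire on level $k-1$, and begins another lap. Each lap stops with probability at least $\eta_k$. All main states thus lie in blocks, and $G=F$.

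Suppose $q(n)=0$. The genuine wire is also the accepting one, and no transition connects it to an ordinary wire. It contains no rejecting configuration, so only the first line of (3) puts mass on it. That mass moves from $\sigma_{\rm in}$ to $\sigma_{\rm out}$ in mode $\mathsf{test}$ on level $0$, and stops. ∎

**Remark.** When $q(n)=0$, the candidate $F$ has the values $w(n)$ in mode $\mathsf{heads}$ and $-w(n)$ in mode $\mathsf{tails}$ along the genuine wire on every level. The negative mass descends through all levels and cancels the mass that would have been accepted. Thus $F$ always claims that $acc=1$ is impossible, and it is nonnegative for all $n$ with $n_0=a$ exactly when this claim is true.

### 5.3 Proof of Theorem 1

*Property 1.* The function $F$ is explicit. By (1) and Lemma 9, $G$ differs from $F$ for at most one tuple $n$ with $n_0=a$. For that tuple, the difference concerns finitely many configurations and is independent of $k$ for $k\ge1$. Hence $G$ is explicit.

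We have $G=w\Psi$ in mode $\mathsf{split}$. By (2), the start of a round is visited $2w/\varepsilon$ times, which is also explicit. The prior is explicit, and every cycle of the control graph meets a mode or the start of a round. Lemmas 3, 2 and 1 now show that the occupation measure of $L$ is rational.

*Property 3.* The variable $acc$ is incremented only from mode $\mathsf{test}$ at $\sigma_{\rm out}$. If $q(n)\ge1$, then $G=w\,\Theta(\sigma_{\rm out})=0$ there. If $q(n)=0$, the mass arriving there is $w(n)>0$. Now use (1).

*Property 2.* Consider a block with index $k$ as in Lemma 9. A lap consists of $O(|\Sigma(n)|)$ moves, at most two flips of the coin for $\eta_k$, and at most one split. By (2), the split takes at most $2/\varepsilon$ rounds in expectation. By (C2) and Lemma 2, each move, flip and round takes polynomially many iterations in $k+\langle n\rangle$.

The expected number of laps is at most $1+1/\eta_k$. A run in a block of type (a) stops after $O(|\Sigma(n)|)$ moves. So the expected runtime from any state of the block is at most
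$$\kappa\,(k+1)^{\kappa}\,2^{k}\,2^{(C+1)\langle n\rangle}\tag{4}$$
for a constant $\kappa\ge1$.

The only main states outside blocks lie on the genuine wire of a tuple with $q(n)=0$. From them the run is deterministic and finite. The modes $\mathsf{heads}$ and $\mathsf{tails}$ descend to level $0$. The modes $\mathsf{back}$ and $\mathsf{call}$ lead to $\mathsf{test}$, and $\mathsf{test}$ accepts.

From an arbitrary state of $L$, the run stops or reaches a main state in finite expected time. This follows from Lemma 2, (C1), (2), and the tests made before each transition and round. So the expected runtime is finite from every state.

Now start from $g_a$. The initial part takes polynomially many iterations in geometrically distributed values, so it has finite expected runtime. Let $T'$ be the remaining runtime.

Since $\Theta,\Psi\le1/\varepsilon$ on rejecting configurations, the total mass in (3) for given $(n,k)$ is $O\bigl(w(n)\,2^{-k}\,2^{(C+1)\langle n\rangle}\bigr)$. The bound (4) holds for each of these entry states, including the one that runs straight to acceptance. Jensen's inequality gives
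$$\mathbb E[T'^{\,\alpha}]=O\Bigl(\sum_{n}2^{-(W-2C-2)\langle n\rangle}\sum_k(k+1)^{\kappa}\,2^{-(1-\alpha)k}\Bigr)<\infty .$$
As $t\mapsto t^\alpha$ is subadditive, $\mathbb E[T^\alpha]<\infty$.

*The consequence.* Given the posterior as a quotient of polynomials, we can test whether it depends on the indeterminate of $acc$. By Property 3, this would decide $K$. ∎

## 6 Varying the Termination Assumption

### 6.1 Almost Sure Termination

Theorem 1 also limits methods in which a user supplies the invariant and its proof.

**Corollary 1.** *Consider any sound proof system whose provable statements are recursively enumerable. For infinitely many $a$, the statement "$L$ on $g_a$ ends with $acc=0$ almost surely" is true and is witnessed by a nonnegative rational solution of $(\dagger)$, but is not provable in the system.*

*Proof.* The statement is true exactly for $a\notin K$, and the occupation measure is then a witness. If all but finitely many true instances were provable, the complement of $K$ would be recursively enumerable, and $K$ would be decidable. ∎

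For an AST loop, any nonnegative solution of $(\dagger)$ with exit mass $1$ yields the posterior, because its exit part dominates a measure of mass $1$. Yang et al. [20] replace the nonnegativity test by a decidable condition when the loop is PAST. By Corollary 1, no sound and effective replacement covers all AST loops with rational occupation measures.

### 6.2 No Termination Assumption

We need one more closure property.

**Lemma 10.** *If $\mu$ is a rational measure of finite mass and $X$ is one of its indeterminates, then the marginal $\mu|_{X=1}$ is rational.*

*Proof.* Write $D\mu=N$ with coprime polynomials $D,N$. By absolute convergence, we may set $X=1$ in this identity. If $D|_{X=1}$ were zero, then so would be $N|_{X=1}$, and $X-1$ would divide both. Hence $\mu|_{X=1}=N|_{X=1}/D|_{X=1}$. ∎

**Theorem 2.** *There are a counter loop $L'$ and initial states $s_a$, computable from $a$, such that the occupation measure of $L'$ from each $s_a$ is rational. From $s_a$, the loop terminates with probability $1$ if $a\in K$ and with probability $0$ otherwise. Hence rationality alone does not allow the termination probability to be approximated with error below $\frac12$.*

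*Proof.* The loop $L'$ starts with $n_0=a$ and all other registers zero. It repeats the following *trial*.

1. Sample the geometric variables of $g_a$, each by incrementing it until a fair toss fails.
2. Run $L$. If $acc=1$, terminate.
3. Count $n_1,\dots,n_e,k,r,x,z$ down to zero, one after another, and increment a new counter $j$.

Let $R$ be the generating function of the visits during the first trial. The visits in step 1 are explicit, and those in step 2 are rational by Theorem 1.

Step 3 receives a rational measure of finite mass. Counting down the variable with indeterminate $X$ from such a measure $\mu$ produces the visits $(\mu|_{X=1}-X\mu)/(1-X)$ and the output $\mu|_{X=1}$. By Lemma 10, $R$ is rational.

Let $p$ be the probability that a trial accepts. With probability $1-p$, the trial instead returns to its initial state with $j$ increased. The occupation measure of $L'$ is therefore
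$$\frac{R}{1-(1-p)J},$$
where $J$ is the indeterminate of $j$. The loop terminates almost surely if $p>0$ and never if $p=0$. Apply Property 3 of Theorem 1. ∎

### 6.3 Positive Almost Sure Termination

Yang et al. [20, Theorems 11, 14 and 18] prove the following for priors of finite mass.

- Every absolutely summable real solution of $(\dagger)$ has the posterior as its exit part.
- A rational solution is absolutely summable if its reduced denominator has no zero on the closed unit polydisc. This condition is decidable.
- The occupation measure of a PAST loop passes this test if it is rational.

Enumerating rational candidates therefore computes the posterior in the first row of Table 1. The accepted candidate need not be the occupation measure, although they show that it is when the loop is AST from every state. We show that this limitation is unavoidable.

**Theorem 3.** *There are counter loops $L_1,L_2$ and rational priors $h_a$, computable from $a$, such that on every $h_a$ both loops are PAST, have rational occupation measures, and have the same posterior. Their expected runtimes are rational numbers, and they are equal if and only if $a\notin K$. Hence neither the exact expected runtime nor the occupation measure is computable for PAST counter loops with rational occupation measures.*

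*Proof.* Under $h_a$, let $n_0=a$ and let $n_1,\dots,n_e$ be independent and geometric. By Lemma 6, there is a coin for $p(n)=q(n)2^{-C'\langle n\rangle}$ for some $C'$. Both loops first flip this coin.

- On failure, $L_1$ stops. On success, it flips the coin repeatedly until it succeeds again, and then stops.
- $L_2$ always flips the coin exactly once more and stops.

Both loops consist of two copies of the same compiled routine, and they differ only in their jump targets. Neither changes $n$.

In $L_2$, the second copy is entered $h_a(n)$ times. In $L_1$, it is entered $h_a(n)\,p(n)/p(n)=h_a(n)$ times in expectation if $q(n)\ne0$, and never otherwise. By (1), both counts are explicit. Lemmas 3, 2 and 1 give rationality.

Let $t(n)\ge1$ be the expected number of iterations of one flip. It is polynomially bounded, so both loops are PAST and have the same posterior. Moreover,
$$\mathbb E[T_2]-\mathbb E[T_1]=\sum_n h_a(n)\,[q(n)=0]\,t(n),$$
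which vanishes exactly when $a\notin K$.

Finally, repeated use of Lemma 10 computes the total mass of a finite rational measure, which is a rational number. An algorithm for the occupation measure would thus give one for the expected runtime. ∎

## 7 Related Work

**Occupation Measures and Generating Functions.** Reasoning about loops through expected visits goes back to Sharir, Pnueli and Hart [19]. Haase et al. [7] combined it with rational templates, and their method is the source of our question. The closest result is that of Yang et al. [20]. Theorem 1 shows that their hypothesis $\mathbb E[T]<\infty$ cannot be weakened to finiteness of all lower moments, even together with finite expected runtime from every state.

Chen et al. [2] decide whether a ReDiP loop that is AST from every state is equivalent to a given loop-free program. Ma et al. [16] synthesize closed forms that cover all initial states at once. Both approaches assume structure across all inputs, whereas our promise concerns one prior. For guaranteed approximation by unrolling and by geometric bounds, see Zaiser et al. [21].

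**Hardness.** Kaminski, Katoen and Matheja [10] locate termination problems for unrestricted probabilistic programs in the arithmetical hierarchy. Their reductions impose no closed form on the occupation measure.

It is classical that Hilbert's tenth problem makes sign questions about multivariate rational series undecidable [18]. This fact alone does not make inference undecidable, as the PAST case shows. One has to realize the series in a loop whose posterior depends on the sign.

A recent preprint [17] announces single-fold Diophantine representations without exponentiation. These would make our exponential tracks unnecessary, but we do not rely on them.

**Borrowed Techniques.** Computing forwards, keeping one bit and then uncomputing is due to Bennett [1]. The traversal of configurations that a real computation never reaches resembles the reversible simulation of Lange, McKenzie and Tapp [13]. The recursion over levels is inspired by Hooper's way of controlling machines started in arbitrary configurations [8], and by its reversible version [11].

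Building coins from other coins is the subject of Bernoulli factories [12], and our split is a two-way Bernoulli race [3, 5]. What we add is the requirement that every internal state has a closed-form number of visits, together with the conserved weights $\Theta$ and $\Psi$ that achieve it.

## 8 Conclusion

For counter loops, a rational occupation measure makes the posterior computable when the expected runtime is finite [20]. We have shown that it does not when only the lower moments are finite, and that without a termination assumption it does not even allow approximation. A complete method beyond PAST must therefore restrict the loops or the closed forms further.

Three questions remain open here. Our loop has a fixed but large number of variables, and we do not know how few suffice. We have not determined the exact place of AST in the arithmetical hierarchy under the rationality promise. Finally, we do not know whether the posterior of every PAST loop with an algebraic occupation measure is computable.

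## References

1. C. H. Bennett. Logical reversibility of computation. *IBM J. Res. Dev.* 17, 1973.
2. M. Chen, J.-P. Katoen, L. Klinkenberg, T. Winkler. Does a program yield the right distribution? Verifying probabilistic programs via generating functions. CAV 2022.
3. S. Dughmi, J. Hartline, R. Kleinberg, R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. STOC 2017.
4. S. Eilenberg, M. P. Schützenberger. Rational sets in commutative monoids. *J. Algebra* 13, 1969.
5. F. B. Gonçalves, K. Łatuszyński, G. O. Roberts. Barker's algorithm for Bayesian inference with intractable likelihoods. *Braz. J. Probab. Stat.* 31, 2017.
6. S. Ginsburg, E. H. Spanier. Semigroups, Presburger formulas, and languages. *Pacific J. Math.* 16, 1966.
7. D. Haase, K. Batz, A. Gallus, B. L. Kaminski, J.-P. Katoen, L. Klinkenberg, T. Winkler. Generating functions meet occupation measures: Invariant synthesis for probabilistic loops. arXiv:2601.13991, 2026.
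8. P. K. Hooper. The undecidability of the Turing machine immortality problem. *J. Symb. Logic* 31, 1966.
9. R. Ito. Every semilinear set is a finite union of disjoint linear sets. *J. Comput. Syst. Sci.* 3, 1969.
10. B. L. Kaminski, J.-P. Katoen, C. Matheja. On the hardness of analyzing probabilistic programs. *Acta Informatica* 56, 2019.
11. J. Kari, N. Ollinger. Periodicity and immortality in reversible computing. MFCS 2008.
12. M. S. Keane, G. L. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4, 1994.
13. K.-J. Lange, P. McKenzie, A. Tapp. Reversible space equals deterministic space. *J. Comput. Syst. Sci.* 60, 2000.
14. J. Leroux. The general vector addition system reachability problem by Presburger inductive invariants. LICS 2009.
15. Yu. V. Matiyasevich. The existence of non-effectivizable estimates in the theory of exponential Diophantine equations. *Zap. Nauchn. Sem. LOMI* 40, 77–93, 1974.
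16. B. Ma, M. Yang, M. Chen, S. Feng, L. Zhou, J. Yin. Probabilistic loop kernels: Exact inference and equivalence. arXiv:2612.01773, 2026.
17. OpenAI. Single-fold Diophantine representations. Preprint, github.com/openai/math, 2026.
18. A. Salomaa, M. Soittola. *Automata-Theoretic Aspects of Formal Power Series.* Springer, 1978.
19. M. Sharir, A. Pnueli, S. Hart. Verification of probabilistic programs. *SIAM J. Comput.* 13, 1984.
20. M. Yang, B. Ma, J. Yin, M. Chen. Exact inference without positivity: Certifying signed fixed points for probabilistic loops. arXiv:2612.02006, 2026.
21. F. Zaiser, A. S. Murawski, C.-H. L. Ong. Guaranteed bounds on posterior distributions of discrete probabilistic programs with loops. POPL 2025; arXiv:2411.10393.
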